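# General Identifiability with an Arbitrary Set of Rank-Preserving Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a causal effect from an arbitrary collection of experiments under hidden confounding, when an arbitrary subset of the mechanisms is known to preserve ranks and the others are unrestricted. Variables are continuous, densities are positive and continuous, and the rank-preserving mechanisms are continuously differentiable. We give a necessary and sufficient condition for an effect to be identifiable in all such models, with no bound on the dimensions of the variables. When no mechanism is restricted, the condition is that of g-identifiability. In general it rests on a new structure, the *coppice*, which couples the experiments through linear algebra: the answer can depend on the row space of a design matrix. The condition can be tested with polynomially many arithmetic operations, and it is unchanged if rank preservation is strengthened to additive noise. If all variables are required to be scalar, the condition remains sufficient, but deciding identifiability becomes coNP-hard.

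## 1 INTRODUCTION

The effect of an untried intervention can only be inferred by combining the available data with assumptions. Two kinds of assumptions are in common use. Some say which variables influence or are confounded with which others. Others restrict the form of those influences.

For the first kind, the theory is complete. Identification from an observational distribution was settled by Tian and Pearl [2002], Shpitser and Pearl [2006], and Huang and Valtorta [2006]. Lee, Correa, and Bareinboim [2019] characterized identification from an arbitrary collection of experiments, called g-identifiability or gID, and Kivva et al. [2022] re-examined it under positivity. Under heavy confounding the verdict is severe. For instance, trials of single drugs do not determine the effect of a drug combination.

The best-known assumption of the second kind is *rank preservation*: a variable is an increasing function of its own disturbance [Matzkin, 2003, Chernozhukov and Hansen, 2005, Imbens and Newey, 2009]. Additive noise is a special case. With additive Gaussian noise on the treatments and the outcome, Saengkyongam and Silva [2020] recover joint effects from observations and single-variable trials, and Jeunen et al. [2022] and Elahi et al. [2024] analyze other designs. Kekić et al. [2025] instead assume additivity across treatments. Monotone mechanisms and their triangular vector versions have been identified in unconfounded, instrumental, and back-door designs [Nasr-Esfahany et al., 2023, Chen and Du, 2025, Braun et al., 2025]. For linear models, exact conditions for recovering all coefficients are known [Drton et al., 2011, Hyttinen et al., 2012].

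In practice one trusts such an assumption for some variables, such as a physiological response, and not for others, such as a physician's decision. We know of no complete criterion for this situation. The following examples show what one has to capture.

**Example 1. (Sequential dosing)** Doses $X_1,\dots,X_k$ alternate with biomarkers and are followed by an outcome $Y$. Every variable affects all later ones, and all pairs are confounded. If only doses can be randomized, gID identifies $P_{x_1,\dots,x_k}(y)$ only from the trial that randomizes all of them together. Suppose that the biomarkers and $Y$ preserve ranks, while the dosing rules remain arbitrary. Then the $k$ single-dose trials suffice, without observational data (Cor. 1). □

**Example 2. (Blocking pathways)** A drug $A$ acts on $Y$ along pathways $A\to M_l\to Y$, $l=1,\dots,k$, and these variables preserve ranks. There are also unrestricted decisions $N_1,\dots,N_k,N_*$, with $M_l\to N_l\to N_*\to Y$. All pairs are confounded. One experiment fixes $N_1,\dots,N_k$. Each of the others is given by a vector $\beta\in\{0,1\}^k$: it fixes $A$, the $M_l$ with $\beta_l=0$, and the $N_l$ with $\beta_l=1$. Then $P_{a,n_1,\dots,n_k}(y)$ is identifiable exactly when $(1,\dots,1)$ is a rational linear combination of the vectors $\beta$ (Appendix A.1). Thus the design $\{110,101,011\}$ succeeds and $\{110,101\}$ fails. □

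Our contributions, for the continuous models of Def. 1, are the following.

1. We introduce *shielded hedges* and *coppices*, and use them to construct vector-valued counterexamples to identifiability (Sec. 3).
2. We prove that there are no other obstructions, for any diagram, any collection of experiments, and any set of rank-preserving variables. This gives a sound and complete decision procedure when dimensions are unrestricted (Sec. 4).
3. We prove that the problem is coNP-hard when all variables are required to be scalar (Thm. 4).

## 2 PRELIMINARIES

Let $\mathcal G$ be an acyclic causal diagram with directed and bidirected edges on a vertex set $\mathbf V$. We fix a topological order and write $C^{\le j}$ and $C^{<j}$ for the initial segments of a set $C$. Parents and children are denoted by $pa$ and $ch$. A nonempty set $C$ is a *c-component* if the bidirected edges of $\mathcal G[C]$ connect it, and $\mathcal C(C)$ is the partition of $C$ into maximal c-components.

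The vertices are split into a set $\mathbf R$ of *rank-preserving* vertices and a set $\mathbf N$ of *unrestricted* ones. The variable $V_j$ takes values in $\mathbb R^{d_j}$. A map $\mathbb R^d\to\mathbb R^d$ is *increasing triangular* if it is a $C^1$ bijection whose $k$-th output depends only on the first $k$ inputs and has a positive derivative in the $k$-th. For $d=1$ this is an increasing diffeomorphism.

**Definition 1 (Model).** A model has hidden variables $(H_j)_{j\in\mathbf V}$ such that $H_A$ and $H_B$ are independent whenever $A$ and $B$ are disjoint and joined by no bidirected edge. Given these, the observed variables are drawn in order, with independent randomness.

- For $j\in\mathbf N$, $V_j$ has a density $p_j(\cdot\mid v_{pa(j)},H_j)$.
- For $j\in\mathbf R$, $V_j=f_j(v_{pa(j)},U_j)$, where $U_j$ has a density $p_j(\cdot\mid H_j)$, $f_j$ is $C^1$, and every $f_j(v_{pa(j)},\cdot)$ is increasing triangular.

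For every $C\subseteq\mathbf V$, we require that

$$q_C(w\mid v)=E\Big[\prod_{j\in C\cap\mathbf N}p_j(w_j\mid v_{pa(j)},H_j)\prod_{j\in C\cap\mathbf R}p_j(w_j\mid H_j)\Big]$$

be positive and continuous in $(w,v)$. The model is *additive* if $f_j(v_{pa(j)},u)=m_j(v_{pa(j)})+u$ for all $j\in\mathbf R$.

All our counterexamples have one independent hidden variable per bidirected edge, so the results also hold under that narrower semantics.

For $j\in\mathbf N$ put $w_j(v)=v_j$. For $j\in\mathbf R$ let $w_j(v)$ be the solution $u$ of $f_j(v_{pa(j)},u)=v_j$. The *c-factor* $Q[C]$, the density of $V_C$ under $do(v_{\mathbf V\setminus C})$, is

$$Q[C](v)=q_C(w_C(v)\mid v)\prod_{j\in C\cap\mathbf R}\det\frac{\partial w_j}{\partial v_j}.\tag{1}$$

Note that $q_C(w\mid v)$ involves $v$ only through $v_{pa(C\cap\mathbf N)}$, and that integrating it over $w_J$ with $v$ fixed gives $q_{C\setminus J}$.

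The *$C$-chart* is the global coordinate system that uses $w_j$ for $j\in C\cap\mathbf R$ and $v_j$ for every other $j$. Two models with the same dimensions *agree on* $C$ if they have the same $Q[C]$.

**Lemma 1** [Tian and Pearl, 2002]. *Two models that agree on $C$ agree on its initial segments and on every $S\in\mathcal C(C)$.*

*Proof.* Integrating out the last variable repeatedly gives the c-factors of the initial segments. Since c-factors multiply over maximal c-components, $Q[S]=\prod_{j\in S}Q[C^{\le j}]/Q[C^{<j}]$. □

## 3 R-IDENTIFIABILITY

Let $\mathbb Z$ be a collection of subsets of $\mathbf V$, and put $\mathbb T=\{\mathbf V\setminus\mathbf Z:\mathbf Z\in\mathbb Z\}$. As in gID, each experiment is available at all levels and records all other variables. The data are therefore the c-factors $Q[T]$, $T\in\mathbb T$. Observational data are present if $\emptyset\in\mathbb Z$.

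**Definition 2 ($\mathbf R$-identifiability).** Let $\mathbf X$ and $\mathbf Y$ be disjoint. The effect $P_{\mathbf x}(\mathbf y)$ is *$\mathbf R$-identifiable* from $\mathbb Z$ in $\mathcal G$ if any two models that agree on every $T\in\mathbb T$ give $\mathbf Y$ the same distribution under every $do(\mathbf x)$. Identifiability of a c-factor is defined likewise.

The dimensions $d_j$ are not fixed in advance, just as the domains are not fixed in gID. Let $D$ consist of $\mathbf Y$ and its ancestors in $\mathcal G\setminus\mathbf X$. The following reduction is proved in Appendix A.2.

**Lemma 2.** *$P_{\mathbf x}(\mathbf y)$ is $\mathbf R$-identifiable if and only if $Q[S]$ is, for every $S\in\mathcal C(D)$. The same holds within the class of additive models.*

### SHIELDS AND COPPICES

An unrestricted variable can conceal information about its ancestors. Which ancestors are affected depends on the experiment.

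**Definition 3 (Shield).** The *shield* $sh(C)$ of a set $C$ consists of the vertices $a\in\mathbf V$ that have a directed path of positive length to a vertex of $\mathbf N$, with all vertices after $a$ in $C$. A *shielded hedge* for a c-component $S$ is a c-component $C\supsetneq S$ such that $C\setminus S\subseteq sh(C)$.

The shield grows with $C$. It contains $pa(C\cap\mathbf N)$ and $pa(C\cap sh(C))$.

**Lemma 3.** *If $J\subseteq\mathbf V$ is disjoint from $sh(C)$, then moving the $J$-coordinates of the $C$-chart changes neither $w_{C\setminus J}$ nor $v_{sh(C)}$.*

*Proof.* The entries of $w_{C\setminus J}$ are other coordinates of the chart. So is $v_a$ for $a\in sh(C)$, unless $a\in C\cap\mathbf R$. In that case $v_a=f_a(v_{pa(a)},w_a)$ with $pa(a)\subseteq sh(C)$, and induction applies. □

For $r\in\mathbf R$, let $\mathbb T_r=\{T\in\mathbb T:r\in T\}$. We work in the vector space $\mathbb Q^{\mathbb T_r}$, with unit vectors $e_T$ and all-ones vector $\mathbf 1$. Angle brackets denote span.

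**Definition 4 (Coppice).** Let $(L_a)_{a\in\mathbf V}$ be subspaces of $\mathbb Q^{\mathbb T_r}$ with $L_r=\langle\mathbf 1\rangle$. Their *support* $C_T$ in $T\in\mathbb T_r$ is the set of vertices $a$ such that some vector of $L_a$ is nonzero at $T$. The family is a *coppice rooted at $r$* if every $C_T$ is a c-component contained in $T$ and, for all $a\ne r$,

$$L_a\subseteq\sum_{b\in ch(a)\cap\mathbf R}L_b+\langle e_T:a\in sh(C_T)\rangle.\tag{2}$$

A coppice describes a change in the mechanism of $r$ that each experiment $T$ can explain away as confounding within $C_T$. A vector of $L_a$ lists the weights that these explanations put on $a$. A rank-preserving child passes its weights to $a$ with coefficients that cannot depend on the experiment, whereas a shield allows the weight to be chosen afresh.

By (2), every vertex of $C_T$ other than $r$ has a child in $C_T$. Hence all of them are ancestors of $r$ in $\mathcal G[C_T]$.

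**Definition 5 (Obstruction).** A c-component $S$ is *obstructed* if, for every $T\in\mathbb T$ containing $S$, at least one of the following holds:

- (a) $T$ contains a shielded hedge for $S$;
- (b) some coppice rooted in $S\cap\mathbf R$ has $C_T\not\subseteq S$.

If $\mathbf R=\emptyset$, then $sh(C)=pa(C)$, and $S$ is obstructed when every experiment either disturbs $S$ or leaves a hedge for it. This is the gID criterion, in the form given by Lee and Shpitser [2020] and Kivva et al. [2022]. If $\mathbf R=\mathbf V$, all shields are empty and every $L_a$ is $0$ or $\langle\mathbf 1\rangle$. Linear algebra is needed only between these extremes.

### 3.1 NON-IDENTIFIABILITY WITH CARRIERS

We build counterexamples by perturbing an unconfounded model. The construction adapts the parity models of Shpitser and Pearl [2006] and the one bit per hedge of Lee et al. [2019]. Perturbation around independence is also the method of Evans [2018].

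A *linear system* gives each vertex $j$ a finite, possibly empty, list of coordinates $v_j$. It puts $w_j=v_j$ for $j\in\mathbf N$, and $w_j=v_j-\sum_{a\in pa(j)}\Lambda_{ja}v_a$ for $j\in\mathbf R$, with integer matrices $\Lambda_{ja}$. It also specifies a root $r\in\mathbf V$ and a linear form $\alpha(v)$ with integer coefficients. A *carrier* is a c-component $C\ni r$ for which there are integer vectors $c_j$, nonzero for all $j\in C\setminus\{r\}$, such that

$$\alpha-\sum_{j\in C}c_j\cdot w_j\ \text{ is a linear form in }v_{pa(C\cap\mathbf N)}.\tag{3}$$

**Lemma 4.** *If $C$ and $C'$ are carriers, then so is $C\cup C'$, and $C\setminus C'\subseteq sh(C\cup C')$.*

*Proof.* Extend the coefficients $c_j$ and $c'_j$ by zero. For every integer $z$, the coefficients $zc_j+(1-z)c'_j$ satisfy (3) for $B=C\cup C'$. For all but finitely many $z$ they are nonzero on $B\setminus\{r\}$.

Next, $\sum_{j\in B}(c_j-c'_j)\cdot w_j$ is a form in $v_{sh(B)}$. For $a\in C\setminus C'$, this sum changes with the $a$-coordinates of the $B$-chart. Lemma 3 then forces $a\in sh(B)$. □

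**Lemma 5.** *A linear system can be enlarged by new coordinates, keeping $r$ and $\alpha$, so that every c-component $C\ni r$ that met the carrier condition with $sh(C)$ in place of $pa(C\cap\mathbf N)$ becomes a carrier.*

*Proof.* For each directed path $\pi=(a,b_1,\dots,b_k)$ with $k\ge1$ and all $b_l\in\mathbf R$, give $b_k$ a new block $v_\pi$ of the same length as the old block $v_a$. Put $w_\pi=v_\pi-v_{\pi^-}$, where $\pi^-$ omits the last vertex and $v_{(a)}=v_a$.

If $a\in sh(C)$, there is such a path, possibly with $k=0$, that has all $b_l\in C\cap\mathbf R$ and ends in $pa(C\cap\mathbf N)$. Then $v_a=v_\pi-\sum_{\pi'}w_{\pi'}$, summed over the prefixes $\pi'$ of $\pi$ of positive length. Substituting these expressions gives (3) and leaves the old entries of every $c_j$ unchanged. □

Let $\rho$ be the convolution of the standard Gaussian density with the uniform density on $[-\pi,\pi]$. Then $\int\rho(s)e^{iks}ds=0$ for every integer $k\neq0$.

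Given a linear system, give $r$ one more scalar coordinate $t$, and give one coordinate to any other vertex that has none. The new coordinates have zero rows and columns in $\Lambda$. For a positive continuous density $\varphi_0$, let $Q^0$ denote the c-factors of the unconfounded linear model in which $t$ has density $\varphi_0$ and all other coordinates of $w$ are independent with density $\rho$.

Let $\gamma$ be any real function on the carriers. Extend it to all $B\subseteq\mathbf V$ by giving $B$ the value of the largest carrier it contains, or $0$ if it contains none. This is well defined by Lemma 4.

**Lemma 6.** *There is $\delta>0$, depending only on the linear system and $\gamma$, with the following property. Let $h(t,\theta)=\sum_{k\ne0}h_k(t)e^{ik\theta}$ be real, with $h_k$ continuous, $|h_k|\le\delta^{|k|}$, and $\int h_k\varphi_0=0$. Then some additive model satisfies*

$$Q[B]=Q^0[B]\,\big(1+\gamma(B)\,h(t,\alpha(v))\big)\quad\text{for all }B\subseteq\mathbf V.$$

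*Proof.* Define numbers $x_C$ recursively on the carriers by $\sum_{C'\subseteq C}x_{C'}=\gamma(C)$. Then $\sum_{C\subseteq B}x_C=\gamma(B)$ for every set $B$.

For each carrier $C$, use (3) to write $\alpha=\sum_{j\in C}\theta_j^C$. Here $\theta^C_j$ is $c_j\cdot w_j$, plus a form in $v_{pa(j)}$ if $j\in\mathbf N$. Choose a bidirected spanning tree of $C$ and orient its edges arbitrarily. Put a hidden uniform angle on each tree edge, independently over edges and carriers. Let $\zeta_j^C$ be the sum of the angles leaving $j$ minus the sum of those entering $j$.

Keep the linear mechanisms on $\mathbf R$. For $j\ne r$, let $p_j$ be the base density of $w_j$ times

$$1+\sum_{C\ni j}\ \sum_{k\ne0}\eta^{|k|}e^{ik(\theta_j^C+\zeta_j^C)}.$$

Let $p_r$ be the base density times

$$1+\sum_{C}x_C\sum_{k\ne0}h_k(t)\,\eta^{-|k|(|C|-1)}e^{ik(\theta_r^C+\zeta_r^C)}.$$

Choose $\eta>0$ and then $\delta$ so small that the series converge uniformly and all these factors lie in $[\frac12,\frac32]$. Each $p_j$ integrates to one, because $c_j$ is a nonzero integer vector for $j\neq r$, and $\int h_k\varphi_0=0$. For $j\in\mathbf R$, $p_j$ does not involve the parents of $j$. So we have an additive model in the sense of Def. 1.

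Expand the product of the factors over $j\in B$. In a given term, let $k_j^C$ be the frequency that $j$ uses for $C$, or $0$ if it uses none. Averaging over the angles kills the term unless, for every $C$, $k_j^C$ is constant over $j\in C$. Every carrier contains $r$, and $r$ uses at most one carrier. The surviving terms are therefore $1$ and $x_Ch_k(t)e^{ik\alpha}$ for $C\subseteq B$. □

**Lemma 7.** *Suppose that $r\in S\cap\mathbf R$, that $\alpha$ is a form in $v_{pa(r)}$, that every $T\in\mathbb T_r$ contains a carrier, and that $S$ contains none. Then two additive models, on the coordinates above, agree on every $T\in\mathbb T$ and disagree on $S$.*

*Proof.* Let $\varphi$ be the standard Cauchy density. For $0<\varepsilon<\frac12$, expand $\varphi(t-\varepsilon\cos\theta)=\sum_k\varphi_k(t)e^{ik\theta}$. Then $\varphi_0$ is a density, and $h_k=\varphi_k/\varphi_0$ satisfies $\int h_k\varphi_0=0$ for $k\neq0$.

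For complex $|z|\le\frac12$ we have $|\varphi(t-z)|\le4\varphi(t)$. It follows that $\varphi_0\ge\varphi/4$. Shifting the contour to $|\mathrm{Im}\,\theta|=\log\frac1{2\varepsilon}$ gives $|\varphi_k|\le4(2\varepsilon)^{|k|}\varphi$. Hence $|h_k|\le(32\varepsilon)^{|k|}$ for $k\neq 0$.

Take $\varepsilon$ small, and let the first model be that of Lemma 6 with $\gamma=1$ on all carriers. Let the second be the unconfounded linear model, except that $t=\varepsilon\cos\alpha(v)+U$ with $U\sim\varphi$. It is additive and compatible with $\mathcal G$.

Both models have $Q[B]/Q^0[B]$ equal to either $1$ or $1+h(t,\alpha)$. The latter value occurs in the first model when $B$ contains a carrier, and in the second when $r\in B$. These conditions coincide on $\mathbb T$ and differ on $S$. Finally, $\alpha\ne0$ because $\{r\}$ is not a carrier, so $h(t,\alpha)$ is not identically zero. □

### 3.2 A CONDITION FOR NON-IDENTIFIABILITY

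**Theorem 1.** *If some $S\in\mathcal C(D)$ is obstructed, then $P_{\mathbf x}(\mathbf y)$ is not $\mathbf R$-identifiable, even among additive models.*

*Proof.* By Lemma 2, it suffices to find additive models that agree on $\mathbb T$ and disagree on $S$.

(Case: every $T\in\mathbb T$ containing $S$ contains a shielded hedge for $S$.) Pick $r\in S$. Give every other vertex one coordinate, and put $\Lambda=0$ and $\alpha=\sum_{j\in S\setminus\{r\}}v_j$. After the enlargement of Lemma 5, $S$ and all its shielded hedges are carriers. Thus $S$ is not the largest carrier in any $T\in\mathbb T$.

Apply Lemma 6 with $\gamma$ equal to $1$ at $S$ and $0$ at all other carriers, $\varphi_0=\rho$, and $h=2\delta\cos(t+\theta)$. The resulting model agrees with $Q^0$ on $\mathbb T$ but not on $S$.

(Case: some $T^*\in\mathbb T$ contains $S$ but no shielded hedge for $S$.) There is then a coppice, rooted at some $r\in S\cap\mathbf R$, with $C_{T^*}\not\subseteq S$. Take $\beta_{r,1}=\mathbf 1$ as the basis of $L_r$. In reverse topological order, choose a basis $(\beta_{a,k})_k$ of each other $L_a$ and use (2) to write

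$$\beta_{a,k}=\sum_{b\in ch(a)\cap\mathbf R}\ \sum_l\lambda^{b,l}_{a,k}\,\beta_{b,l}+\sigma_{a,k},$$

where $\sigma_{a,k}(T)=0$ unless $a\in sh(C_T)$. By scaling $\beta_{a,k}$, we make all the coefficients and vectors integral.

Give each $a\ne r$ one coordinate $v_{a,k}$ per basis vector. Put $\alpha=\sum_{a,k}\lambda^{r,1}_{a,k}v_{a,k}$, and $w_{b,l}=v_{b,l}-\sum_{a,k}\lambda^{b,l}_{a,k}v_{a,k}$ for $b\in\mathbf R\setminus\{r\}$. Comparing the coefficients of $v_{a,k}$ shows that, for every $T\in\mathbb T_r$,

$$\sum_{a\ne r}\sum_k\beta_{a,k}(T)\,w_{a,k}=\alpha+\sum_{a\ne r}\sum_k\sigma_{a,k}(T)\,v_{a,k}.$$

The vertices with a nonzero coefficient on the left are exactly those of $C_T\setminus\{r\}$. So after the enlargement of Lemma 5, every $C_T$ is a carrier.

If $S$ contained a carrier, Lemma 4 would give $C_{T^*}\setminus S\subseteq sh(S\cup C_{T^*})$. Then $S\cup C_{T^*}$ would be a shielded hedge for $S$ in $T^*$, which is excluded. Lemma 7 therefore applies. □

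## 4 A COMPLETE ALGORITHM FOR R-IDENTIFIABILITY

Alg. 1 tests Def. 5 by computing the largest coppice at each root. Its propagation of subspaces along a graph resembles linear network coding [Koetter and Médard, 2003].

**Algorithm 1** RID

1. **function** RID$(\mathbf Y,\mathbf X,\mathcal G,\mathbb Z,\mathbf R)$
2. &emsp;**for** $r\in D\cap\mathbf R$ **do** $(\bar C^r_T)_{T\in\mathbb T_r}\leftarrow$ COPPICE$(r)$
3. &emsp;**for** $S\in\mathcal C(D)$ **do**
4. &emsp;&emsp;**if** no $T\in\mathbb T$ has $S\subseteq T$, HULL$(S,T)=S$, and $\bar C^r_T\subseteq S$ for all $r\in S\cap\mathbf R$ **then return** NO
5. &emsp;**return** YES
6. **function** HULL$(S,C)$
7. &emsp;**repeat** $C\leftarrow$ the member of $\mathcal C(S\cup(C\cap sh(C)))$ containing $S$ **until** nothing changes
8. &emsp;**return** $C$
9. **function** COPPICE$(r)$
10. &emsp;$L_r\leftarrow\langle\mathbf 1\rangle$, and $L_a\leftarrow\langle e_T:a\in T\rangle$ for $a\ne r$
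11. &emsp;**repeat**
12. &emsp;&emsp;**for** $T\in\mathbb T_r$ **do** $C_T\leftarrow$ the maximal c-component containing $r$ within the support of $(L_a)$ in $T$
13. &emsp;&emsp;**for** $a\ne r$ **do** intersect $L_a$ with $\langle e_T:a\in C_T\rangle$ and with the right side of (2)
14. &emsp;**until** no $L_a$ changes
15. &emsp;**return** $(C_T)_{T\in\mathbb T_r}$

Let $n=|\mathbf V|$ and $m=|\mathbb Z|$. Every round of COPPICE but the last lowers $\sum_a\dim L_a$, so there are at most $nm+1$ rounds. A round consists of graph searches and $O(n)$ Gaussian eliminations on $m\times O(nm)$ matrices. Thus RID uses polynomially many rational arithmetic operations and zero tests. We do not bound the size of the numbers. However, a number given by an arithmetic circuit can be tested for zero in randomized polynomial time [Schönhage, 1979], so RID has a bounded-error polynomial-time implementation.

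**Lemma 8.** *RID returns NO if and only if some $S\in\mathcal C(D)$ is obstructed.*

*Proof.* All updates are monotone. By induction, the current set in HULL$(S,T)$ contains every shielded hedge for $S$ in $T$. At termination it is either $S$ or such a hedge. Likewise, the current subspaces in COPPICE$(r)$ contain those of every coppice rooted at $r$, and at termination they form a coppice. □

For soundness, fix two models that agree on every $T\in\mathbb T$. Primes refer to the second model, and charts to the first. We say that a set *agrees* if the two models agree on it. Following Torgovitsky [2015] and D'Haultfœuille and Février [2015], we study the map from the disturbances of one model to those of the other.

**Lemma 9.** *If $C$ agrees and $j\in C\cap\mathbf R$, then $w'_j$ is a function of $(w_C,v_{sh(C)})$.*

*Proof.* We use induction on $j$. Fix the values of all variables before $j$. By Lemma 1, both models give $V_j$ the same conditional density $Q[C^{\le j}]/Q[C^{<j}]$.

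Under this density, (1) shows that $w_j$ has density $q_{C^{\le j}}/q_{C^{<j}}$, which is determined by $w_{C^{<j}}$ and $v_{pa(C\cap\mathbf N)}$. The density of $w'_j$ is likewise determined by $w'_{C^{<j}}$ and $v_{pa(C\cap\mathbf N)}$. By induction, both densities are determined by $(w_C,v_{sh(C)})$.

The map $w_j\mapsto w'_j$ is increasing triangular and carries the first density to the second. Such a map is unique almost everywhere (the Knothe–Rosenblatt map; see Bogachev et al. [2005]), and hence everywhere by continuity and positivity. □

The next lemma removes vertices that may still have children, which Lemma 1 cannot do within a c-component.

**Lemma 10.** *Let $C$ agree, let $J\subseteq C\setminus sh(C)$, and put $E=C\setminus J$. Suppose that no $w'_j$ with $j\in E\cap\mathbf R$ depends on the $J$-coordinates of the $C$-chart. Then $E$ agrees.*

*Proof.* Fix $v_{\mathbf V\setminus C}$, and draw $V_C$ from the common density $Q[C]$. By (1), $w_C$ has density $q_C(w_C\mid v)$. By Lemma 3, $v_{pa(C\cap\mathbf N)}$ does not depend on $w_J$. Integrating out $w_J$ shows that $w_E$ has density $q_E(w_E\mid v)$. The same argument in the second model shows that $w'_E$ has density $q'_E(w'_E\mid v)$.

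By hypothesis, $w'_E$ is a function of $w_E$. This function is a triangular diffeomorphism with Jacobian determinant

$$\prod_{j\in E\cap\mathbf R}\det\frac{\partial w'_j}{\partial v_j}\Big/\det\frac{\partial w_j}{\partial v_j}.$$

The change-of-variables formula and (1) give $Q[E]=Q'[E]$, everywhere by continuity. □

The central step extracts a coppice from the two models.

**Lemma 11.** *For every $r\in\mathbf R$ there is a coppice rooted at $r$ all of whose supports agree.*

*Proof.* By induction, assume that each earlier $j\in\mathbf R$ has such a coppice $(L^j_a)$, with supports $C^j_T$. For $T\in\mathbb T_r$, call $C\subseteq T$ *admissible* if it agrees, has $r$ as its last vertex, and contains $C^j_T$ for every $j\in C\cap\mathbf R$ other than $r$.

The set $T^{\le r}$ is admissible. Let $C_T$ be a minimal admissible set. Its maximal c-component containing $r$ is admissible by Lemma 1, so $C_T$ is a c-component.

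Put $F_a=\langle e_T:a\in sh(C_T)\rangle$. Let $L_a=0$ for $a>r$ and $L_r=\langle\mathbf 1\rangle$. For $a<r$, in reverse order, let

$$L_a=\Big(\sum_{b\in ch(a)\cap\mathbf R}L_b+F_a\Big)\cap\langle e_T:a\in C_T\rangle.\tag{4}$$

Let $E_T\subseteq C_T$ be the support of this family in $T$. It contains $r$ and $C_T\cap sh(C_T)$, so $J_T=C_T\setminus E_T$ is disjoint from $sh(C_T)$. We show that $E_T$ is admissible. Minimality then gives $E_T=C_T$, and (4) is the required coppice.

*Step 1: if $j\in E_T\cap\mathbf R$ and $j\ne r$, then $C^j_T\subseteq E_T$.* Choose $\beta\in L_j$ with $\beta(T)\ne0$. Whenever $\beta(T')\ne0$, we have $j\in C_{T'}$, and hence $T'\in\mathbb T_j$ and $C^j_{T'}\subseteq C_{T'}$. So coordinatewise multiplication by $\beta$ defines a linear map $\mathbb Q^{\mathbb T_j}\to\mathbb Q^{\mathbb T_r}$. It sends $\langle e_{T'}:a\in sh(C^j_{T'})\rangle$ into $F_a$, and it sends $L^j_a$ into $\langle e_{T'}:a\in C_{T'}\rangle$.

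Now $\beta L^j_a\subseteq L_a$ holds for $a>j$, where $L^j_a=0$, and for $a=j$, where $L^j_j=\langle\mathbf 1\rangle$. It follows for all $a$ by reverse induction from (2) and (4). Evaluating at $T$ proves the claim.

*Step 2: $w'_r$ does not depend on the $J_T$-coordinates of the $C_T$-chart.* Fix a point $v$ and a scalar component $\psi$ of $w'_r$. Since $\psi$ is a $C^1$ function of $(w_r,v_{pa(r)})$, at this point

$$d\psi=\kappa\,dw_r+\sum_{a<r}\ell_a\,dv_a,$$

where the row vector $\ell_a$ is zero unless $a\in pa(r)$. For $b\in\mathbf R$, let $\Lambda_{ba}=\partial f_b/\partial v_a$ at this point. Then $\omega_b=dv_b-\sum_a\Lambda_{ba}dv_a$ is an invertible matrix times $dw_b$. Neither $\ell$ nor $\Lambda$ depends on $T$.

For $a<r$, in reverse order, define row vectors

$$\mu_a(T)=\ell_a+\sum_{b\in ch(a)\cap\mathbf R,\ b<r}\nu_b(T)\,\Lambda_{ba},\qquad \nu_a(T)=\begin{cases}\mu_a(T)&a\in C_T,\\0&a\notin C_T.\end{cases}$$

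Comparing the coefficients of $dv_a$ gives

$$d\psi=\kappa\,dw_r+\sum_{a<r,\ a\in C_T\cap\mathbf R}\mu_a(T)\,\omega_a+\sum_{a<r,\ a\notin C_T\cap\mathbf R}\mu_a(T)\,dv_a.$$

So $\mu_a(T)=0$ exactly when the derivative of $\psi$ in the $a$-coordinates of the $C_T$-chart vanishes at $v$. By Lemmas 9 and 3, this holds whenever $a\notin C_T\cup sh(C_T)$.

Regard each scalar entry of $\mu_a$ and $\nu_a$ as a vector indexed by $\mathbb T_r$. We have just shown that the entries of $\nu_a-\mu_a$ lie in the real span of $F_a$. Taking real spans commutes with sums and intersections of rational subspaces. Reverse induction and (4) therefore place the entries of $\nu_a$ in the real span of $L_a$. Hence $\mu_a(T)=\nu_a(T)=0$ for $a\in J_T$. As $v$ and $\psi$ were arbitrary, the claim follows.

*Step 3: $E_T$ agrees.* Let $j\in E_T\cap\mathbf R$ with $j\ne r$. By Lemma 9, $w'_j$ is a function of $(w_{C^j_T},v_{sh(C^j_T)})$. By Step 1 and Lemma 3, it does not depend on the $J_T$-coordinates of the $C_T$-chart. Step 2 covers $j=r$, so Lemma 10 applies. Together with Step 1, this shows that $E_T$ is admissible. □

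**Theorem 2 (Soundness).** *If RID returns YES, then $P_{\mathbf x}(\mathbf y)$ is $\mathbf R$-identifiable.*

*Proof.* Let $S\in\mathcal C(D)$. By Lemma 8, some $T\supseteq S$ in $\mathbb T$ satisfies neither (a) nor (b) of Def. 5. By Lemma 11 and the failure of (b), every $r\in S\cap\mathbf R$ lies in an agreeing subset of $S$. By Lemma 9, $w'_r$ is then a function of $(w_S,v_{sh(S)})$.

Let $C$ be a minimal agreeing set with $S\subseteq C\subseteq T$. It is a c-component by Lemma 1. Put $J=C\setminus(S\cup sh(C))$, and consider $j\in(C\setminus J)\cap\mathbf R$. Either $j\in S$, or $j$ and all its parents lie in $sh(C)$. In both cases $w'_j$ is a function of $(w_S,v_{sh(C)})$, so by Lemma 3 it does not depend on the $J$-coordinates of the $C$-chart.

Lemma 10 and minimality give $J=\emptyset$. Since (a) fails, $C=S$. Thus $S$ agrees, and Lemma 2 concludes the proof. □

**Theorem 3 (Completeness).** *For the models of Def. 1 with unrestricted dimensions, and for all $\mathcal G,\mathbf R,\mathbb Z,\mathbf X,\mathbf Y$, the following are equivalent:*

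1. *$P_{\mathbf x}(\mathbf y)$ is $\mathbf R$-identifiable;*
2. *$P_{\mathbf x}(\mathbf y)$ is identifiable among additive models;*
3. *no $S\in\mathcal C(D)$ is obstructed;*
4. *RID returns YES.*

*Proof.* The first statement trivially implies the second. The rest of the cycle is Thm. 1, Lemma 8, and Thm. 2. □

**Corollary 1 (Joint effects from separate trials).** *Suppose that $\mathbf X=\mathbf N$ and that $\mathbb Z$ is a nonempty collection of sets with union $\mathbf X$. Then $P_{\mathbf x}(\mathbf y)$ is $\mathbf R$-identifiable in every diagram.*

*Proof.* Let $S\in\mathcal C(D)$, so that $S\subseteq\mathbf R\subseteq T$ for all $T\in\mathbb T$. A shielded hedge for $S$ would contain unrestricted vertices, and the last of them would lie neither in $S$ nor in the shield. So there is none.

Consider a coppice rooted at $r\in S$, and suppose that $a$ is the last unrestricted vertex with $L_a\ne0$. No $b\ge a$ lies in any $sh(C_T)$, so (2) gives $L_b\subseteq\langle\mathbf 1\rangle$ for all $b\ge a$. Then $a$ belongs to every $T$, contrary to the hypothesis on $\mathbb Z$. Hence every support lies in $\mathbf R$. Its vertices are ancestors of $r$ within it, so it lies in $D$, and being a c-component it lies in $S$. Thus $S$ is not obstructed. □

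Apart from regularity conditions, this contains the identification theorem of Saengkyongam and Silva [2020]. It needs no Gaussianity, no additivity, no functional restriction on the treatments, and no observational data.

Thm. 2 applies to every choice of dimensions, whereas the counterexamples of Thm. 1 are vector-valued. The last result, proved in Appendix A.3, shows that a comparably efficient criterion for scalar variables is unlikely to exist.

**Theorem 4 (Scalar variables).** *If models are required to have $d_j=1$ for all $j$, then deciding $\mathbf R$-identifiability is coNP-hard. The same holds for scalar additive models.*

## 5 CONCLUSIONS

We characterized the effects that arbitrary experiments identify when any chosen set of mechanisms preserves ranks, for regular continuous models of unrestricted dimension. In gID, each c-factor of the query must be obtainable from a single experiment. Here the experiments jointly constrain a shared mechanism, and coppices describe exactly when those constraints fall short.

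Several questions remain. RID decides identifiability but gives no closed-form estimand; when it returns YES, every model of the class that fits the data yields the correct effect. Our notion requires identification in all models, so it does not use relevance conditions of the instrumental-variable kind. Discrete variables are not covered, since Lemma 11 differentiates. The exact complexity of the scalar problem is also open.

## References

V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 196(3), 2005.

M. Braun, J. M. Peña, and A. Daoud. Flow IV: Counterfactual inference in nonseparable outcome models using instrumental variables. arXiv:2508.01321, 2025.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.

V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 73(1), 2005.

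X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83(3), 2015.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39(2), 2011.

M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Identification of average causal effects in confounded additive noise models. arXiv:2407.10014, 2024.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *AAAI*, 2006.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13, 2012.

G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5), 2009.

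O. Jeunen, C. M. Gilligan-Lee, R. Mehrotra, and M. Lalmas. Disentangling causal effects from sets of interventions in the presence of unobserved confounders. In *NeurIPS*, 2022.

A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *UAI*, 2022.

R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Transactions on Networking*, 11(5), 2003.

J. J. R. Lee and I. Shpitser. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.

S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019. Technical Report R-46, revised 2022.

R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5), 2003.

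A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. In *ICML*, 2023.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

A. Schönhage. On the power of random access machines. In *ICALP*, 1979.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83(3), 2015.

## A SUPPLEMENTARY MATERIAL

### A.1 DERIVATION FOR EXAMPLE 2

Here $D=S=\{M_1,\dots,M_k,N_*,Y\}$. The first experiment leaves $T_0=S\cup\{A\}$ free, and we write $T_\beta$ for the free sets of the others. Then $sh(T_0)=\{N_1,\dots,N_k\}$ and $sh(T_\beta)=sh(T_0)\cup\{M_l:\beta_l=0\}$. In particular, $T_0$ contains no shielded hedge for $S$. Let $\chi_l\in\mathbb Q^{\mathbb T}$ indicate the experiments that leave $M_l$ free.

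Suppose that $(1,\dots,1)$ is in the span of the vectors $\beta$. In a coppice rooted at $Y$, condition (2) and $C_T\subseteq T$ give $L_{M_l}\subseteq\langle\chi_l\rangle$. So every vector of $L_A$ has the form $\sum_lz_l\chi_l$. It vanishes at each $T_\beta$, which means $\beta\cdot z=0$. Its entry $\sum_lz_l$ at $T_0$ then vanishes too, and $L_A=0$.

In a coppice rooted at $M_l$, we have $L_A\subseteq\langle\mathbf 1\rangle$. Some $\beta$ has $\beta_l=1$, and $A\notin T_\beta$, so again $L_A=0$. Thus $T_0$ shows that $S$ is not obstructed.

Otherwise, some rational $z$ has $\beta\cdot z=0$ for all $\beta$ and $\sum_lz_l=1$, so that $e_{T_0}=\sum_lz_l\chi_l$. The spaces

$$L_Y=L_{N_*}=\langle\mathbf 1\rangle,\quad L_{N_l}=\langle e_T:N_l\in T\rangle,\quad L_{M_l}=\langle\chi_l\rangle,\quad L_A=\langle e_{T_0}\rangle$$

form a coppice rooted at $Y$ with $C_T=T$ for all $T$. Only $T_0$ contains $S$, so $S$ is obstructed.

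### A.2 REDUCTION TO C-FACTORS

*Proof of Lemma 2.* The density of $V_D$ under $do(\mathbf x)$ is $Q[D]=\prod_{S\in\mathcal C(D)}Q[S]$. This proves sufficiency.

Conversely, let two models agree on $\mathbb T$ and disagree on some $S\in\mathcal C(D)$. By Lemma 1 they disagree on $D$, so they give $V_D$ different laws under some $do(\mathbf x)$. We pass the difference to $\mathbf Y$ through extra coordinates, as Lee et al. [2019] do with an extra bit.

In topological order, append to each $j\in D$ a block equal to its already extended parents in $D$ plus independent standard Gaussian noise. This preserves Def. 1 and additivity. It multiplies each $Q[T]$ by the same function in both models, so they still agree on $\mathbb T$.

Every vertex of $D$ has a directed path to $\mathbf Y$ within $D$. Hence some coordinates of the extended $\mathbf Y$ equal the original $V_D$ plus an independent, possibly degenerate, Gaussian vector with the same law in both models. A Gaussian characteristic function has no zeros, so the two laws of $\mathbf Y$ under $do(\mathbf x)$ differ. □

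### A.3 HARDNESS FOR SCALAR VARIABLES

*Proof of Thm. 4.* Take a CNF formula in $n\geq1$ variables in which no clause contains complementary literals. The set $\mathbf R$ consists of $B_0,\dots,B_n$ and a vertex $M_\ell$ for each literal $\ell$. The set $\mathbf N$ consists of $N_*$ and a vertex $N_\ell$ for each literal. All pairs are confounded. For each literal $\ell$ of the $s$-th variable there are edges

$$B_{s-1}\to M_\ell\to B_s,\qquad M_\ell\to N_\ell\to N_*\to B_n.$$

One experiment fixes all the $N_\ell$; call its free set $T_0$. For each clause $K$, another experiment fixes $B_0$, the $M_\ell$ with $\neg\ell\in K$, and the $N_\ell$ with $\neg\ell\notin K$; call its free set $T_K$. Note that $B_0$ lies in neither $sh(T_0)$ nor any $sh(T_K)$.

The query has $\mathbf Y=S=T_0\setminus\{B_0\}$ and $\mathbf X=\mathbf V\setminus S$, so it equals $Q[S]$. We show that it is identifiable exactly when the formula is unsatisfiable.

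(Case: unsatisfiable.) Take two scalar models that agree on $\mathbb T$, a vertex $j\in S\cap\mathbf R$, and a point $v$. Write $w'_j$ as a function of $(w_j,v_{pa(j)})$, and weight the edges into $j$ by its partial derivatives. Weight the edges into every other $b\in\mathbf R$ by those of $f_b$.

For $T\ni j$, let $\Delta(T)$ be the derivative of $w'_j$ in $v_{B_0}$, with the other coordinates of the $T$-chart fixed. By the chain rule, $\Delta(T)$ is the sum of the products of weights along the directed paths from $B_0$ to $j$ with interior in $T\cap\mathbf R$. Let $s$ be such that $j=B_s$, or $j=M_{\ell_0}$ for a literal $\ell_0$ of variable $s+1$. Because the weights are scalars, the sum factors:

$$\Delta(T)=c\prod_{s'=1}^{s}\ \sum_{\substack{\ell\text{ a literal of variable }s'\\ M_\ell\in T}}z_\ell.$$

Here $z_\ell$ is the product of the weights on $B_{s'-1}\to M_\ell\to B_{s'}$, and $c$ does not depend on $T$.

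Suppose that $\Delta(T_0)\ne0$. Then $c\neq0$, and $z_\ell+z_{\neg\ell}\ne0$ for the first $s$ variables. Declaring their literals true when $z_\ell=0$ is therefore consistent. If $j=M_{\ell_0}$, also declare $\neg\ell_0$ true. Now consider a clause $K$.

- If $j\notin T_K$, then $j=M_{\ell_0}$ and $\neg\ell_0\in K$.
- If $j\in T_K$, then $\Delta(T_K)=0$ by Lemmas 9 and 3. The vanishing factor must be a single $z_\ell$ with $\ell\in K$.

So every clause is satisfied, a contradiction. Hence $\Delta(T_0)=0$ for all $j$ and $v$. Lemma 10, with $C=T_0$ and $J=\{B_0\}$, shows that $S$ agrees.

(Case: satisfiable.) Fix a satisfying assignment. Let $P$ be the path in $\mathbf R$ from $B_0$ to $B_n$ through the $M_\ell$ with $\ell$ false, and let $M$ be its penultimate vertex. Define a linear system with root $B_n$, no coordinate at the root, and one at every other vertex. Let $\Lambda$ be $1$ on the edges of $P$ that do not enter the root and $0$ elsewhere, and put $\alpha=v_M+v_{N_*}$. Then

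$$\alpha=\sum_{j\in P\setminus\{B_n\}}w_j+w_{N_*},$$

so $P\cup\{N_*\}$ is a carrier in $T_0$. It contains $B_0\notin sh(T_0)$, so by Lemma 4 there is no carrier in $S$.

Every clause $K$ has a true literal, so its experiment fixes some $M_\ell$ on $P$. Take the last such $M_\ell$, and let $P'$ be the part of $P$ after it. Then $N_\ell\in T_K$, and

$$\alpha=\sum_{j\in P'\setminus\{B_n\}}w_j+w_{N_\ell}+w_{N_*}+(v_{M_\ell}-v_{N_\ell}).$$

So $P'\cup\{N_\ell,N_*\}$ is a carrier in $T_K$. Lemma 7 now gives two additive models that agree on $\mathbb T$ and disagree on $S$. They add only the coordinate $t$ at $B_n$, so all their variables are scalar. □
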